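# Invariant Manifolds without Symmetry: Lower Bounds for Noiseless Gradient Descent in Modular Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbe and Boix-Adserà asked whether computational lower bounds for gradient descent can be proved beyond those implied by equivariance. We give such bounds for deep networks, with exact gradients, unlimited training time and no hardness assumption. The basic task is addition modulo an even number $N$, where each sample is augmented by adding $N/2$ to its operands. An equivariant polynomial-time algorithm learns this task from $O(N)$ samples. We prove that training is nevertheless confined to an invariant manifold, created by symmetries that the data satisfy only locally. On this manifold, accuracy stays below $1/2+o(1)$ until there are $\Omega(N^{3/2}/\sqrt{\log N})$ samples. With logarithmically many operands, the bound becomes $N^{\Omega(\log N)}$. The result covers transformers of any depth and width whose initialization treats all tokens alike, Gaussian-initialized attention-only transformers in the infinite-width feature-learning limit, and recursive feature machines. The exponent $3/2$ is optimal for the class of learners we consider.

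## 1 Introduction

Much is known about what neural networks can represent, but we have few tools for proving that training will fail. Modular arithmetic shows the difficulty well. A network may generalize long after it has fit its training set [1], so no finite experiment establishes that a given amount of data is too little. This work is about **lower bounds for exact training**, which must hold at any gradient precision and after any number of epochs.

Existing techniques leave three obstacles.

① **Exact gradients** escape arguments based on statistical queries, which require perturbed gradients [2, 3]. Some further restriction is necessary, since precise gradient descent on a specially built network can simulate any efficient learner [4]. Results without added noise use cryptographic assumptions [3] or follow online training of index models for a limited time [5, 6].

② **Equivariance** is the usual restriction [3, 7, 8]. It cannot help when some efficient equivariant learner solves the task with the same access to data. Abbe and Boix-Adserà [3, Section 5] left open whether lower bounds can go beyond it. They also named gradient noise and exact invariance of the data as limitations of their method. Later work on fixed parities does go beyond equivariance, for shallow networks with noisy gradients [9, 10].

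③ **Feature learning** is outside the reach of kernel lower bounds. Mohamadi et al. [11] prove that equivariant kernel regression needs a constant fraction of the addition table, but their argument ends when the network leaves the kernel regime.

We address these obstacles with a **manifold of locally invariant weights**. When the data are invariant under a group of token relabelings, gradients at invariant weights are invariant, as Musat et al. [12] show for deep transformers. We replace the group by a family of groups, one for each small set of tokens. Their elements need not extend to symmetries of the data. They still confine training (Section 3), because each operation in the forward pass, the backward pass and the optimizer handles only a few token indices at a time.

In Section 4.1, we show that no point of this manifold solves the task below a sample threshold (addressing ① and ③). An efficient equivariant learner succeeds far below that threshold (addressing ②). Section 4.2 treats Gaussian initialization, and Section 5 treats feature-learning kernels. To our knowledge, this is the first unconditional superpolynomial separation between noiseless training of deep feature-learning networks and efficient equivariant learning.

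The closest result is due to Karalias et al. [13], who show that gradient-based SAT solvers preserve the classes of color refinement. Our confinement argument is a form of the Cai–Fürer–Immerman construction [14, 15]. The link between the number of tensor indices and Weisfeiler–Leman equivalence appears in [16]. The threshold comes from the width method of proof complexity [17, 18], which we adapt to the dependent constraints of an addition table. The same exponent is known for sum-of-squares relaxations of tensor completion [19].

Our bounds concern augmented data. They also require an initialization that treats tokens alike, either exactly or in the infinite-width limit. In particular, we do not settle the example suggested in [3], the full parity under Gaussian initialization at finite width.

## 2 A Class of Bundled Arithmetic Tasks

We define the tasks in Section 2.1 and their local symmetries in Section 2.2.

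### 2.1 The Task Class

Let $N=qn$, where $q\ge2$ is a prime power. The vocabulary is $\mathcal V=\mathbb Z_N$, and the learner sees its elements as opaque tokens. An input $x\in\mathcal V^r$, with $r\ge2$, has the label
$$y(x)=x_1+\dots+x_r .$$
We write $h=r+1$ for the number of tokens in a labeled example.

The **class** of a token $a$ is its residue $\bar a\in\mathbb Z_n$. Each class has $q$ tokens. For $\omega\in\mathbb Z_n^r$, the **bundle** of $\omega$ consists of the $q^r$ examples $(x,y(x))$ with $\bar x=\omega$.

We draw $m$ independent uniform inputs and augment each one to its bundle. This gives independent uniform $\omega^1,\dots,\omega^m$. We denote the indicator of bundle $i$ by $S_i:\mathcal V^h\to\{0,1\}$. Test inputs are uniform on $\mathcal V^r$.

**Modular addition.** For $r=q=2$, a bundle contains four sums, obtained by adding $0$ or $N/2$ to each operand.

**Modular multiplication.** The nonzero residues modulo an odd prime $p$ form a cyclic group of order $p-1$. For $r=q=2$, a bundle contains the four products $(\pm a)(\pm b)$.

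**Long sums.** For $q=2$ and $r=\lceil\log_2 n\rceil$, a bundle has at most $N$ examples, while the input space has superpolynomial size.

### 2.2 Local Data Symmetries

**Class shifts.** A vector $g\in\mathbb Z_q^n$, indexed by classes, defines the token permutation
$$\pi_g(a)=a+n\,g(\bar a).$$
It preserves each class, and we apply it to tuples coordinatewise. To bundle $i$ we attach the integer vector
$$v_i=\mathbf 1_{\omega^i_1}+\dots+\mathbf 1_{\omega^i_r}-\mathbf 1_{\omega^i_1+\dots+\omega^i_r}\in\mathbb Z^n,$$
where $\mathbf 1_c$ is the basis vector of class $c$. The shift $\pi_g$ preserves the bundle exactly when $\langle v_i,g\rangle=0$ modulo $q$. A symmetry of this form must therefore satisfy every linear combination of these constraints.

**Narrow constraints.** We keep only the combinations that can be reached through vectors of small support. Fix $k\ge h$. Let $\mathcal D\subseteq\mathbb Z_q^n$ be the smallest set that contains $0,v_1,\dots,v_m$ modulo $q$ and satisfies
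$$u,u'\in\mathcal D,\quad |\operatorname{supp}(u+u')|\le k\quad\Longrightarrow\quad u+u'\in\mathcal D. \tag{1}$$
For a set $U$ of at most $k$ classes, define
$$\mathcal D_U=\{u\in\mathcal D:\operatorname{supp}u\subseteq U\},\qquad \Gamma_U=\{g:\langle u,g\rangle=0\text{ for all }u\in\mathcal D_U\}.$$
Both sets are subgroups of $\mathbb Z_q^n$. We call $\Gamma_U$ the group of **local symmetries** at $U$.

## 3 Invariant Manifolds from Local Symmetries

We first describe the learners that we cover, then state the confinement theorem and interpret it.

### 3.1 Local Learners

A **tensor of order $j$** is a function $\mathcal V^j\to\mathbb R$. Only token indices count toward the order. Layers, heads and positions label different tensors. A tensor is **neutral** if it is unchanged when any permutation of $\mathcal V$ is applied to all its indices.

A **program of order $k$** is a finite sequence of the following operations, in which no tensor has order above $k$:

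1. Permute the indices of a tensor.
2. Append an index on which the entries do not depend.
3. Apply a function $\mathbb R^l\to\mathbb R$ entrywise to $l$ tensors of equal order.
4. Sum over the last index.

A **local learner of order $k$** outputs scores $F(x,y)$ computed by such a program from $S_1,\dots,S_m$ and neutral tensors. The length of the program and its entrywise functions are unrestricted. The program may even be chosen after seeing the sample and the test labels.

To view a transformer in this way, split each activation vector into scalars and segments of length $N$, with the coordinates of a segment indexed by tokens. The weights then split into tensors of order at most two. An initialization is neutral when its $N\times N$ blocks have the form $\alpha I+\beta\mathbf 1\mathbf 1^\top$ and its blocks of length $N$ are constant. All these coefficients, and all scalar blocks, may be random.

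Examples include one-hot embeddings combined with zero matrices, identity matrices, or matrices $G\otimes I_N$ with $G$ Gaussian. One-hot embeddings with zero-initialized attention are common in transformer theory [20].

**Proposition 1.** *Consider a transformer of any depth and width, with or without feed-forward and normalization layers. Suppose that it starts from a neutral initialization and is trained on the cross-entropy or squared loss, with batches made of whole bundles. Then it is a local learner of order $r+2$ at every step. This holds for gradient descent, Adam, Shampoo and Muon, with any step sizes, momentum, clipping and weight decay.*

The proof is in Appendix A.2. Both full-batch training and online SGD with one fresh bundle per step are included.

### 3.2 Confinement of the Dynamics

For a tuple $z$, let $U(z)$ be the set of its classes. For $j\le k$, define the space of **locally invariant tensors**
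$$\mathcal A_j=\{F:\mathcal V^j\to\mathbb R\;:\;F(\pi_g z)=F(z)\text{ for all }z\text{ and all }g\in\Gamma_{U(z)}\}.$$
This linear space depends on the sample and on $k$, but not on the model.

**Theorem 1 (Local Confinement).** *The tensors $S_i$ and all neutral tensors of order at most $k$ are locally invariant. A program of order $k$ with locally invariant inputs computes only locally invariant tensors.*

*Proof sketch.* Only summation is delicate, because a symmetry at $U(z)$ may violate a constraint that involves the summed token. We split the sum by class. For each class $c$, the symmetry extends from $U(z)$ to $U(z)\cup\{c\}$, and the extension permutes the terms in that class. The extensions for different classes need not be compatible. Appendix A.3 gives the full proof. ∎

**Corollary 1 (Invariant Manifold).** *If a loss is computed by a program of order $k$ from the weights, the $S_i$ and neutral tensors, then the locally invariant weights form an invariant manifold of gradient descent. Moreover, every local learner of order $k$ outputs scores in $\mathcal A_h$.*

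*Proof.* Backpropagation preserves the order of a program (Lemma 1). By Theorem 1, the gradient at locally invariant weights is locally invariant, and so is the next iterate. The second claim is a direct application of Theorem 1. ∎

### 3.3 Forced Ties

Call an input $x$ **unresolved** if the $h$ tokens of $(x,y(x))$ have distinct classes and $\mathcal D_U=\{0\}$ for $U=U(x,y(x))$. Every shift is then a local symmetry at $U$. Shifting only the class of the answer gives
$$F(x,y(x))=F(x,y(x)+jn)\qquad\text{for all }j\in\mathbb Z_q,\ F\in\mathcal A_h. \tag{2}$$
The correct token is thus tied with $q-1$ wrong ones throughout training. The data may well determine the answer, but only through constraints too wide for the learner to form.

## 4 Understanding the Failure to Generalize

### 4.1 The Role of Data: A Sample Threshold

Let $\operatorname{acc}(F)$ be the probability of predicting $y(x)$ on a uniform input. The prediction may be a uniformly chosen maximizer of $F(x,\cdot)$ or a draw from its softmax.

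**Theorem 2 (Lower Bound).** *Let $n\ge4h^2$, $k\ge h$ and $K=2k\log_2n$. Suppose that*
$$m\le m^*(k):=\frac{K}{6h}\left(\frac{n}{24hK}\right)^{h/2}.$$
*Then a uniform input is unresolved with probability at least $1-2h^2/\sqrt n$, over both the sample and the input. Consequently,*
$$\mathbb E\Big[\sup_{F\in\mathcal A_h}\operatorname{acc}(F)\Big]\le\frac1q+\frac{2h^2}{\sqrt n}.$$

*Proof sketch.* We measure a constraint by the least number of bundles needed to express it. A derivation that exceeds $K/2$ in this measure must pass through a narrow constraint of measure between $K/2$ and $K$. We exclude such constraints by counting. The group law creates dependencies among bundles, but a minimal expression uses linearly independent ones, and these can be counted as in a random hypergraph. The remaining short expressions rarely concern the test input. Appendix A.4 gives the full proof. ∎

The supremum is inside the expectation, so the bound survives any choice of architecture, hyperparameters and stopping time within the class. For fixed $q$, $r$ and $k$,
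$$m^*(k)=\Theta\big(N^{(r+1)/2}/(\log N)^{(r-1)/2}\big).$$
If $q$ also grows, the accuracy bound tends to zero. We have not optimized constants, and the theorem says nothing at the small moduli used in experiments.

**Equivariance does not explain the failure.** The next theorem shows that the task is easy for another equivariant learner. It also shows that our exponent for two operands is optimal.

**Theorem 3 (Upper Bounds).**

*(a) There is a deterministic algorithm with expected test error at most $hN\log_2(2h)/(m+1)$. It runs in time polynomial in $N$, $h$ and the size of the training set. It is equivariant under arbitrary relabelings of the tokens, chosen separately at each position.*

*(b) For $r=2$, there is a polynomial model of order $6$ with the following property. If $m\ge24N^{3/2}\sqrt{\ln N}$, then with probability $1-o(1)$, one gradient step from zero makes $y(x)$ the unique maximizer for every $x$.*

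*Proof sketch.* Part (a) uses the lattice-closure algorithm of Helmbold, Sloan and Warmuth [21]. In part (b), the model deduces a new sum from three known sums. These deductions follow the edges of a random graph, which is strongly connected at the stated sample size. Appendix A.5 gives both proofs. ∎

For fixed $r$, polynomially many statistical queries of inverse-polynomial tolerance reveal the whole training set. Equivariance therefore cannot imply Theorem 2, even in combination with statistical-query or cryptographic hardness.

**The separation is superpolynomial for long sums.** Take $q=2$, $r=\lceil\log_2n\rceil$ and $k=r+2$. The algorithm of Theorem 3(a) reaches 99% accuracy from $\tilde O(N)$ bundles, in polynomial time. In contrast,
$$m^*(k)=N^{(1/2-o(1))\log_2N}.$$
Every transformer in Proposition 1 needs this many bundles to exceed accuracy $1/2$ by a constant. Online SGD with one bundle per step therefore needs this many steps.

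### 4.2 The Role of Initialization: Gaussian Weights

Gaussian weights are not neutral. In an attention-only transformer, however, they affect training only through inner products, and these become neutral as the width grows.

We consider such a transformer of width $d$, with fixed numbers of layers and heads. All embeddings and matrices are Gaussian at initialization, and all are trained by SGD. We use the feature-learning scaling $\mu$P [22]. Appendix A.6 specifies the model. Let $P_T(y\mid x)$ be its predictive distribution after $T$ steps.

**Theorem 4 (Gaussian Initialization).** *Fix an integer $J\ge0$ and set $k=r+2+2J$. Fix the sample, any $T$, and any schedule of step sizes and bundled batches. There is a constant $C$, independent of $d$, such that every unresolved input satisfies*
$$\mathbb E_{\rm init}\,P_T(y(x)\mid x)\le\frac1q+C\,d^{-(J+1)/2}.$$

*Proof sketch.* We write the whole run as a program applied to a finite Gram matrix. This matrix is within $O(d^{-1/2})$ of a neutral limit, and its moments are neutral. Each order of a Taylor expansion adds at most two token indices. Hence the first $J$ corrections obey (2) in expectation. Appendix A.6 gives the full proof. ∎

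**Finite-width corrections help only at high order.** Taking $J=0$ extends the bound of Theorem 2 to the infinite-width limit, at every training time. For $r=2$ and $m\le n^{3/2-\delta}$, Theorem 2 permits $J$ of order $n^{2\delta}/\log n$. The constant $C$ depends on $N$ and $T$, so this is not a polynomial-time lower bound at polynomial width.

## 5 Lower Bounds for Feature-Learning Kernels

Recursive feature machines alternate kernel regression with an update of the input metric by the average gradient outer product. They grok modular arithmetic in experiments [23], and exact symmetries of the training set can prevent this [24]. Their kernel depends on the data, so the bound of [11] does not apply. Their standard initial metric is the identity, which is neutral.

**Corollary 2.** *A recursive feature machine with one-hot inputs and a quadratic or Gaussian kernel is a local learner of order $3r$. For $r=q=2$ and $m\le m^*(6)=\Theta(N^{3/2}/\sqrt{\log N})$, its best accuracy over all iterations is at most $1/2+o(1)$ in expectation.*

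The proof is in Appendix A.7.

## 6 Conclusion and Future Work

Local symmetries confine exact training even when the data determine the target. This gives unconditional lower bounds that equivariance cannot give. For two operands, it locates the sample threshold of local learners at $N^{3/2}$, up to logarithmic factors. We close with three open questions.

**Breaking the Ties.** Random features that identify individual nodes can overcome Weisfeiler–Leman bounds [25]. Finite-width Gaussian weights, Gaussian feed-forward neurons, single-example batches and rounding errors might do the same here. Does standard training exploit them in polynomial time?

**Removing the Augmentation.** Our proof needs whole bundles. It leaves open the threshold for unaugmented samples and for addition modulo a prime.

**Local Symmetries in Other Tasks.** Theorem 1 uses only the linear form of the constraints. Other tasks with this structure may yield lower bounds in the same way.

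## A Details of the Theoretical Results

### A.1 Overview of the Assumptions

**Assumption 1 (Bundled batches).** Each batch is described by a tensor $\sum_iw_iS_i$, with arbitrary scalar weights $w_i$.

This models augmentation applied within a batch. For $r=q=2$, it permits batches of four examples.

**Assumption 2 (Neutral initialization).** The initial weights and optimizer state are neutral.

This says that the learner starts with no way to tell tokens apart other than equality. Theorem 4 replaces it by Gaussian initialization at large width.

**Assumption 3 (Exact arithmetic).** Sums over tokens are computed exactly.

Deterministic rounding of a completed sum is an entrywise function and is allowed. Rounding that depends on the order of the summands is excluded.

### A.2 Proof of Proposition 1

**Lemma 1.** *If a scalar is computed by a program of order $k$, then backpropagation computes its gradients by a program of order $k$.*

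*Proof.* The adjoint of an index permutation is its inverse. Operations 2 and 4 are adjoint to each other. The backward step for an entrywise function multiplies the incoming gradient entrywise by a partial derivative. Any fixed convention may be used where the derivative does not exist. Accumulating gradients is entrywise addition. ∎

**Lemma 2.** *Let $M$ be a symmetric block matrix whose rows and columns are indexed by copies of sets $\mathcal V^i$ with $i\le j$. For any function $f$ on its spectrum, some program of order $3j$ computes $f(M)$ from $M$ and neutral tensors.*

*Proof.* By interpolation on the eigenvalues, $f(M)$ is a polynomial in $M$. The identity is neutral, and multiplying two blocks uses at most $3j$ indices. ∎

Regard each activation as a function of the input $x$. A scalar coordinate is a tensor of order $r$, and a segment is a tensor $H(x,a)$ of order $r+1$. An embedding lookup uses operations 1 and 2. A linear layer is a finite sum of terms of the form
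$$\sum_bW(a,b)H(x,b),$$
or of terms with fewer indices. It therefore has order at most $r+2$.

Attention scores and normalization statistics are obtained by entrywise operations and sums over $a$. The softmax over positions is an entrywise function of finitely many score tensors. Feed-forward nonlinearities and residual connections are entrywise too.

The logits have order $r+1$. Both losses are computed from them by entrywise functions and a sum over the output token. We then weight by the batch tensor and sum over the remaining indices. By Lemma 1, all gradients are computed in order $r+2$.

Momentum, weight decay and Adam act entrywise. Norm clipping also uses sums. Shampoo and Muon use matrix products and spectral functions of Gram matrices, so they have order $3$ by Lemma 2. Concatenating the steps proves the proposition. ∎

### A.3 Proof of Theorem 1

We first extend local symmetries, then check the inputs and the four operations.

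**Lemma 3 (Extension).** *Let $U\subseteq U'$ with $|U'|\le k$. Every $g\in\Gamma_U$ agrees on $U$ with some $g'\in\Gamma_{U'}$.*

*Proof.* Let $R_U$ be the group of all vectors in $\mathbb Z_q^n$ supported in $U$. On $R_U+\mathcal D_{U'}$, define
$$\chi(u+w)=\exp(2\pi\mathrm i\langle u,g\rangle/q),\qquad u\in R_U,\ w\in\mathcal D_{U'}.$$
This character is well defined, because $R_U\cap\mathcal D_{U'}=\mathcal D_U$ and $g\in\Gamma_U$.

A character of a subgroup of a finite abelian group extends to the whole group. Every character of $\mathbb Z_q^n$ has the form $u\mapsto\exp(2\pi\mathrm i\langle u,g'\rangle/q)$. The vector $g'$ obtained by extending $\chi$ agrees with $g$ on $U$ and annihilates $\mathcal D_{U'}$. ∎

**Inputs.** Neutral tensors are invariant under every $\pi_g$. Now consider $S_i$, a tuple $z=(x,y)$ and $g\in\Gamma_{U(z)}$. If the tuple of classes of $z$ differs from that of bundle $i$, then $S_i(z)=S_i(\pi_gz)=0$. Otherwise $v_i\in\mathcal D_{U(z)}$, and in $\mathbb Z_N$ we have
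$$\sum_l\pi_g(x_l)-\pi_g(y)=\sum_lx_l-y+n\langle v_i,g\rangle=\sum_lx_l-y.$$
Hence $S_i(\pi_gz)=S_i(z)$.

**Operations 1 to 3.** Permuting indices does not change $U(z)$. Appending an index preserves local invariance because $\Gamma_{U(z,a)}\subseteq\Gamma_{U(z)}$. Entrywise functions preserve equalities between entries.

**Operation 4.** Let $F\in\mathcal A_{j+1}$ with $j+1\le k$. Fix $z\in\mathcal V^j$, $g\in\Gamma_{U(z)}$ and a class $c$. Lemma 3 gives $g'\in\Gamma_{U(z)\cup\{c\}}$ with $\pi_{g'}z=\pi_gz$. Since $\pi_{g'}$ permutes the class $c$,
$$\sum_{\bar a=c}F(\pi_gz,a)=\sum_{\bar a=c}F(\pi_{g'}z,\pi_{g'}a)=\sum_{\bar a=c}F(z,a).$$
Summing over $c$ shows that $\sum_aF(\cdot,a)\in\mathcal A_j$. ∎

### A.4 Proof of Theorem 2

The proof has three steps. We count small configurations of bundles, show that every derivable constraint uses few bundles, and bound the chance that such a constraint concerns the test input.

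#### A.4.1 Counting Configurations

Bundle $i$ has $h$ **slots**. Their values are $\omega^i_1,\dots,\omega^i_r$ and $\sum_l\omega^i_l$, and their signs are $+,\dots,+,-$. For $I\subseteq[m]$, a class is **lonely** if it is the value of exactly one slot of the bundles in $I$. We call $I$ **independent** if the vectors $(v_i)_{i\in I}$ are linearly independent over $\mathbb Q$.

Let $X_{t,b}$ be the number of independent sets of size $t$ with exactly $b$ lonely classes.

**Lemma 4.** *If $m\le m^*(k)$ and $1\le t\le K$, then $\mathbb EX_{t,b}\le n^{b/2}2^{-t}$.*

*Proof.* We may assume $t\le m$. Then $ht\le n$. This is clear if $24hK\le n$, and otherwise it follows from $m\le m^*(k)\le n/(144h^2)$.

Fix $I$ of size $t$ and a partition $P$ of its $ht$ slots into $p$ parts. Define $A_P\in\mathbb Z^{t\times p}$ by adding the signs of the slots of each bundle within each part. Suppose that $P$ is the partition of the slots by value. Then $I$ is independent exactly when $A_P$ has rank $t$. The values $c\in\mathbb Z_n^p$ of the parts determine the bundles and satisfy $A_Pc=0$ modulo $n$.

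If $A_P$ has rank $t$, choose a nonsingular $t\times t$ submatrix $M$. Its rows have Euclidean norm at most $h$, so $|\det M|\le h^t$ by Hadamard's inequality. By the Smith normal form, the kernel of $M$ on $\mathbb Z_n^t$ has at most $|\det M|$ elements. There are thus at most $h^tn^{p-t}$ solutions $c$. Dividing by $n^{rt}$ gives
$$\Pr[I\text{ is independent and has partition }P]\le h^tn^{p-ht}. \tag{3}$$

We now sum over partitions with exactly $b$ singletons. There are at most $2^{ht}$ choices for the singletons. The other $s=ht-b$ slots form $j\le s/2$ parts, in at most $j^s/j!\le e^j(ht)^{s-j}$ ways. Since $ht\le n$, for $s>0$ we have
$$\sum_{1\le j\le s/2}(en)^j(ht)^{s-j}\le\frac s2(enht)^{s/2}\le(6nht)^{s/2}.$$
The final bound also covers the single empty partition when $s=0$. Therefore
$$\sum_Pn^{p}\le2^{ht}n^b(6nht)^{(ht-b)/2}\le n^{b/2}(24nht)^{ht/2}.$$

Combining this with (3) and $\binom mt\le(3m/t)^t$ yields
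$$\mathbb EX_{t,b}\le n^{b/2}\left[\frac{3hm}{t}\Big(\frac{24ht}{n}\Big)^{h/2}\right]^t.$$
The bracket increases with $t$, because $h\ge3$. At $t=K$ it is at most $1/2$. ∎

#### A.4.2 Derivable Constraints Use Few Bundles

For $u$ in the $\mathbb Z_q$-span of the $v_i$, let $\mu(u)$ be the least size of a set $I$ with $u=\sum_{i\in I}\lambda_iv_i$ modulo $q$. The function $\mu$ is subadditive.

**Lemma 5.** *A set $I$ attaining $\mu(u)$ is independent, and its lonely classes lie in $\operatorname{supp}u$.*

*Proof.* By minimality, every $\lambda_i$ is nonzero. At a lonely class, $u$ equals $\pm\lambda_i$ for some $i$, which proves the second claim.

If $I$ were dependent, there would be an integer relation $\sum_{i\in I}a_iv_i=0$ with $\gcd(a_i)=1$. Since $q$ is a prime power, some $a_i$ is invertible modulo $q$. Subtracting $\lambda_ia_i^{-1}$ times the relation removes that index, contradicting minimality. ∎

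Let $\mathcal E$ be the event that $X_{t,b}>0$ for some $K/2<t\le K$ and $b\le k$. By Lemma 4,
$$\Pr[\mathcal E]\le2n^{k/2}\cdot2\cdot2^{-K/2}=4n^{-k/2}.$$

Suppose that $\mathcal E$ does not occur. We claim that $\mu(u)\le K/2$ for all $u\in\mathcal D$. This holds for $0$ and for each $v_i$. Suppose it holds for $u$ and $u'$, and that rule (1) applies. Then $\mu(u+u')\le K$. By Lemma 5, a minimal set for $u+u'$ is independent and has at most $k$ lonely classes. As $\mathcal E$ does not occur, its size is at most $K/2$. The claim follows by induction.

#### A.4.3 The Test Input

Let $x$ be uniform and put $U=U(x,y(x))$. Any $r$ of the $h$ classes of $(x,y(x))$ are independent and uniform. In particular, the probability that some two coincide is at most $h^2/(2n)$.

Suppose that $\mathcal E$ does not occur and that $\mathcal D_U$ contains some $u\ne0$. A minimal set $I$ for $u$ is independent and has size $1\le t\le K/2$. All its $b$ lonely classes lie in $U$, so $b\le h$. Also, at least one of its slot values lies in $U$.

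We bound the probability of these conditions over $x$ for a fixed $I$, and then apply Lemma 4.

- If $b=0$, the set has at most $ht/2$ slot values. They meet $U$ with probability at most $h^2t/(2n)$. The total contribution is at most $\sum_t2^{-t}h^2t/(2n)=h^2/n$.
- If $1\le b\le r$, the lonely classes lie in $U$ with probability at most $(h/n)^b$. The total contribution is at most $\sum_{b\ge1}(h/\sqrt n)^b\le2h/\sqrt n$.
- If $b=h$, we use only $r$ of the lonely classes. The contribution is at most $n^{h/2}(h/n)^r=\sqrt n\,(h/\sqrt n)^r\le h^2/\sqrt n$.

The input therefore fails to be unresolved with probability at most
$$4n^{-k/2}+\frac{3h^2}{2n}+\frac{2h}{\sqrt n}+\frac{h^2}{\sqrt n}\le\frac{2h^2}{\sqrt n},$$
where we used $k\ge h\ge3$ and $n\ge36$. On an unresolved input, (2) bounds the success probability of every $F\in\mathcal A_h$ by $1/q$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Encode $(x,y)$ by the concatenation $w(x,y)\in\mathbb Z^{hN}$ of its one-hot vectors. Let $\Lambda$ be the lattice generated by the training examples. On input $x$, the algorithm outputs a token $y$ with $w(x,y)\in\Lambda$. If there is none, it abstains, which we count as an error. Lattice membership is decidable in polynomial time [26]. Relabelings only permute coordinates, so the algorithm is equivariant.

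Consider the homomorphism $\mathbb Z^{hN}\to\mathbb Z_N$ that sends the basis vector of token $a$ to $a$ in each operand position and to $-a$ in the answer position. It vanishes on $\Lambda$. Hence $w(x,y)\in\Lambda$ implies $y=y(x)$, and the only errors are abstentions.

Now add examples one at a time, starting from the zero lattice with covolume $1$. We measure covolume within the span of the lattice. The rank increases at most $hN$ times, and each increase multiplies the covolume by at most $\|w\|=\sqrt h$. Every other strict enlargement divides the covolume by at least two. An integer lattice has covolume at least $1$. The number of strict enlargements is therefore at most
$$hN+hN\log_2\sqrt h\le hN\log_2(2h).$$

Let $\epsilon_t$ be the probability that a fresh example lies outside the lattice generated by $t$ independent examples. This sequence is nonincreasing, and $\sum_{t=0}^m\epsilon_t$ is an expected number of enlargements. So $\epsilon_m\le hN\log_2(2h)/(m+1)$. Augmentation only enlarges the lattice.

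**Part (b).** The parameter is a tensor $\theta:\mathcal V^3\to\mathbb R$. Set $F_0=\theta$ and
$$F_{j+1}(s,b,c)=F_j(s,b,c)+\sum_{a,a',e}F_j(s,a,a')\,\theta(a,c,e)\,\theta(a',b,e).$$
The model outputs $F_N$. It has order $6$ and satisfies $F_N=\theta+O(\|\theta\|^3)$. The loss is half the squared distance to the one-hot labels, summed over distinct training inputs. One gradient step of size one from $\theta=0$ therefore makes $\theta$ the indicator of the training set.

The equations $s+a=a'$, $a+c=e$ and $a'+b=e$ imply $s+b=c$. By induction, $F_N$ is nonnegative and vanishes on false triples.

For each $s$, form a directed graph on $\mathcal V$ with an edge $a\to b$ whenever $(a,s+b)$ and $(s+a,b)$ are both training inputs. Along such an edge, $F_j(s,a,s+a)>0$ implies $F_{j+1}(s,b,s+b)>0$. It suffices to show that every graph is strongly connected and that every $s$ occurs as a first operand.

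Both properties are preserved by adding data, so take $m=\lceil24N^{3/2}\sqrt{\ln N}\rceil$. From an infinite sequence of uniform inputs, take two consecutive subsamples of independent $\operatorname{Poisson}(m/4)$ sizes. By Chebyshev's inequality, both lie within the first $m$ inputs except with probability at most $2/m$. Each input belongs to each subsample independently, with a probability $\rho$ that satisfies, for large $N$,
$$\rho=1-e^{-m/(4N^2)}\ge3\sqrt{\ln N/N}.$$

Keep the edge $a\to b$ only if $(a,s+b)$ is in the first subsample and $(s+a,b)$ is in the second. For fixed $s$, these edges are independent and have probability $\rho^2$. The probability that some nonempty proper vertex set has no outgoing edge is at most
$$2\sum_{1\le j\le N/2}\big(Ne^{-\rho^2N/2}\big)^j=O(N^{-7/2}).$$
The probability that $s$ never occurs as a first operand in the first subsample is at most $e^{-\rho N}$. A union bound over $s$ finishes the proof. ∎

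### A.6 Proof of Theorem 4

We specify the architecture, express training through a Gram matrix, bound the fluctuations of this matrix, and expand in them.

#### A.6.1 Architecture

The vector parameters are the embeddings $\mathbf e_a$, the unembeddings $\mathbf u_a$ and the positional vectors $\mathbf p_i$, all in $\mathbb R^d$. The residual stream starts at $\mathbf z_i=\mathbf e_{x_i}+\mathbf p_i$ for $i\le r$ and at $\mathbf z_h=\mathbf p_h$.

Write $\hat{\mathbf z}=\mathbf z/\sqrt{\|\mathbf z\|^2+\varepsilon}$ for a fixed $\varepsilon>0$. Each layer has $H$ heads of dimension $d/H$ and applies
$$\mathbf z_i\leftarrow\mathbf z_i+\sum_{\text{heads}}W_OW_V\sum_{j\le i}\operatorname{softmax}_j\!\big(\langle W_Q\hat{\mathbf z}_i,W_K\hat{\mathbf z}_j\rangle\big)\,\hat{\mathbf z}_j.$$
The logits are $\langle\mathbf u_y,\hat{\mathbf z}_h\rangle$.

All parameter entries start as independent $\mathcal N(0,\sigma^2/d)$ variables. We run SGD on the cross-entropy under Assumption 1, optionally with weight decay. Neither $\sigma$ nor the schedule depends on $d$ or on the initialization. This is $\mu$P, written with activations of norm $\Theta(1)$.

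#### A.6.2 Reduction to a Gram Matrix

A **word vector** is an initial vector parameter multiplied by at most $\ell$ initial matrices or their transposes, with compatible dimensions. Let $G$ collect the inner products between word vectors of equal dimension. Each word vector carries at most one token index. Thus $G$ is a finite list of tensors of order at most two.

We represent every vector that occurs in training as a linear combination of word vectors, with coefficient array $\alpha$. We represent every trained matrix as
$$W_t=c_tW_0+\sum_{\mathbf b,\mathbf b'}A_t(\mathbf b,\mathbf b')\,\mathbf b\mathbf b'^{\top},$$
where $\mathbf b,\mathbf b'$ range over word vectors. In these coordinates:

- An inner product is $\alpha^\top G\alpha'$.
- Multiplication by $W_0$ or $W_0^\top$ moves each coefficient to a word that is one letter longer.
- Multiplication by the learned part of $W_t$ or $W_t^\top$ gives the coefficients $A_tG\alpha$ or $A_t^\top G\alpha$.

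The forward and backward passes use only these operations, linear combinations and smooth functions of scalars. A matrix gradient is a batch sum of outer products, so it updates $A_t$. A vector gradient is a batch sum of represented vectors, with scalar weights such as $\mathbb 1[x_i=a]$ or $P_t(a\mid x)$.

The number of multiplications in $T$ steps is finite and independent of $d$, and we choose $\ell$ to exceed it. Each operation involves the input $x$ and at most two more token indices. Hence
$$P_T=\Phi(G),$$
where $\Phi$ is a program of order $r+2$ that does not depend on $d$. Its other inputs are the $S_i$ and neutral tensors. We extend $s\mapsto(s+\varepsilon)^{-1/2}$ smoothly from $[0,\infty)$ to $\mathbb R$. Then $\Phi$ is smooth everywhere, and its entries lie in $[0,1]$.

#### A.6.3 Fluctuations

**Lemma 6.** *There is a neutral $G_\infty$ with $\mathbb E\|G-G_\infty\|^j=O(d^{-j/2})$ for each fixed $j\ge1$.*

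*Proof.* We use the standard Wick expansion. Regard each initial vector as a matrix with one column, indexed by a common root. An entry $\gamma$ of $G$ is then a sum of products of $D$ Gaussian entries along a closed walk from the root, where $D$ does not depend on $d$.

By Wick's formula, $\mathbb E\gamma$ is a sum over pairings of factors that come from the same matrix. Identifying the paired indices produces a connected multigraph with $D/2$ edges. It has $p\le D/2$ vertices besides the root, and it contributes a constant times $d^{p-D/2}$. Thus $\mathbb E\gamma=\gamma_\infty+O(1/d)$ for some $\gamma_\infty$.

The variance of $\gamma$ is the corresponding sum for two copies of the walk, restricted to pairings with at least one pair across the copies. Each resulting multigraph is connected and has $D$ edges. The edge of a cross pair is traversed once by each walk. A closed walk in a tree traverses every edge an even number of times, so the multigraph is not a tree. It therefore has at most $D-1$ vertices besides the root, and $\operatorname{Var}\gamma=O(1/d)$.

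Gaussian hypercontractivity [27] states that $\|f\|_j\le(j-1)^{D/2}\|f\|_2$ for $j\ge2$ and any polynomial $f$ of degree at most $D$ in Gaussian variables. Applying it to $\gamma-\gamma_\infty$ gives the moment bounds.

Finally, the law of $G$ is invariant under token permutations. Hence $G_\infty=\lim_d\mathbb EG$ is neutral. ∎

#### A.6.4 Taylor Expansion

Let $\Xi=G-G_\infty$ and define
$$F=\sum_{j=0}^J\frac1{j!}\,\nabla^j\Phi(G_\infty)\big[\mathbb E\,\Xi^{\otimes j}\big].$$

Differentiating a program with respect to the entries of $G$ adds at most two token indices to each tensor. The derivative of $G$ with respect to itself is neutral, and the chain rule uses only operations 1 to 4. Thus $\nabla^j\Phi(G_\infty)$ is computed by a program of order $r+2+2j\le k$.

The tensors in $\mathbb E\,\Xi^{\otimes j}$ are neutral, since the law of $\Xi$ is invariant under token permutations. Contracting them with the derivatives adds no indices. By Theorem 1, $F\in\mathcal A_h$.

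The Taylor remainder is at most a constant times $\|\Xi\|^{J+1}$. This follows from smoothness when $\|\Xi\|\le1$. When $\|\Xi\|>1$, it holds because $\Phi$ is bounded and the Taylor polynomial has degree $J$. Lemma 6 now gives
$$\|\mathbb EP_T-F\|_\infty=O(d^{-(J+1)/2}).$$
If $x$ is unresolved, (2) shows that the $q$ numbers $\mathbb EP_T(y(x)+jn\mid x)$ differ by $O(d^{-(J+1)/2})$. Their sum is at most one, which proves the theorem. ∎

### A.7 Proof of Corollary 2

Let $\phi(x)\in\mathbb R^{rN}$ concatenate the one-hot vectors of $x$. Starting from $M=I$, the machine fits kernel regression to the one-hot labels, with or without a ridge. Both kernels have the form
$$K_M(\phi,\phi')=\kappa(\phi^\top M\phi,\ \phi^\top M\phi',\ \phi'^\top M\phi').$$
It then replaces $M$ by a matrix power of the average gradient outer product of the fitted predictor. The gradients may first be centered.

The blocks of $M$ have order two. We extend the training kernel matrix by zeros to $\mathcal V^r\times\mathcal V^r$, using a mask computed from the $S_i$. By Lemma 2, its regularized inverse or pseudoinverse is computed in order $3r$. The regression coefficients and the predictions then need order $2r+1$.

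The kernel gradient is $2(\partial_1\kappa)M\phi+(\partial_2\kappa)M\phi'$. The Jacobian of the predictor is therefore computed in order $2r+2$. Centering and averaging the outer products need order at most $r+3$, and the matrix power needs order $3$.

All these orders are at most $3r$ for $r\ge2$. Corollary 1 and Theorem 2 complete the proof. ∎
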